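\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\A}{\mathcal A}
\newcommand{\Bud}{\mathcal B}
\newcommand{\Rad}{\mathcal R}
\newcommand{\B}{{\rm B}}
\newcommand{\C}{{\rm C}}
\newcommand{\D}{{\rm D}}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ball}[2]{{\rm B}({#1};{#2})}
\newcommand{\ip}[2]{\langle {#1},{#2}\rangle}

\title{\bf Sharp Smoothness Thresholds for Localized \\
Exchange Economies with Euclidean Commodity Space}
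\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Uderzo used Polyak's convexity principle to obtain Pareto optimal
allocations and equilibria for an exchange economy with $\C^{1,1}$
utilities, restricted to a small ball around a regular allocation.
This paper determines how far the smoothness can be lowered, for $n$
consumers, a Euclidean commodity space of dimension $\ell\ge3$ and
exact market clearing. Consider the regular economies with utilities
in $\C^1\cap W^{2,s}$, $1\le s<\infty$, whose marginal utilities at
the reference allocation have rank $r$. All of them have an
individually rational, Pareto optimal equilibrium at every small
radius if and only if $r=\ell<n$ and $s\ge\ell$. In this range the
convexity principle itself can fail. If $r=\ell=n$ and $s\ge\ell$,
such equilibria exist for a set of radii of density one at zero, but
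can be absent on any relatively closed null subset of $(0,1]$. In all
other cases they can be absent at every radius in $(0,1]$. Moreover,
for every $n\ge2$ and every concave non-Lipschitz modulus $\omega$,
there is an economy with $\C^{1,\omega}$ utilities in which no
localization to balls has an equilibrium where every consumer has a
cheaper point.
\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):}
Primary: 91B50; Secondary: 90C29, 91B15, 46E35.

\medskip

\noindent{\bf Key words:} Polyak's convexity principle; localization;
exchange economy; regular allocation; Pareto optimality; competitive
equilibrium; Sobolev regularity.


\section{Introduction}

Polyak \cite{Poly} proved that a $\C^{1,1}$ mapping between Hilbert
spaces, with surjective derivative at a point, has convex images of
the small balls centered there. The principle has been extended to
spaces and sets with modulus of convexity of power type $2$
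\cite{BBPP,Ud1,Ud3}. Its hypotheses cannot simply be dropped: it fails
for $\C^1$ mappings, by an example of Ioffe reported in \cite{Ud1}, and
for the $p$-norm of the plane with $p>2$, by an example of Rei{\ss}ig
\cite{Reis}. In \cite{Ud2}, Uderzo applied the principle to vector
optimization and to welfare economics. His Theorem 4.1 asserts that an
exchange economy with $\C^{1,1}$ utilities has a Pareto optimal
allocation in each small ball around a regular allocation, and that,
under further assumptions, this allocation is an equilibrium of a
localized economy. Preferences need not be convex, yet the market
clears exactly and every consumer optimizes.

This distinguishes the result from the classical treatments of finite
nonconvex economies, which allow an approximation or some exceptional
agents \cite{Ande,Star}, or replace individual optimality by a
first-order condition \cite{FGJ,Mord}. It is natural to ask how much of
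the smoothness is needed. Counterexamples to the convexity principle do
not settle the question, because the theorem asserts only that
\emph{one} optimum is supported by prices. To defeat it, one has to
spoil a whole Pareto frontier, whose dimension grows with the number of
consumers.

The present paper answers the question in the Sobolev scale, for a
Euclidean commodity space of dimension $\ell\ge3$ and exact market
clearing. Let $n$ be the number of consumers and $r$ the rank of their
marginal utilities at a regular allocation. One looks for an allocation
at distance $\epsilon$ from it that is Pareto optimal in the
$\epsilon$-ball, makes nobody worse off, and is an equilibrium of the
localized economy. For utilities in $\C^1\cap W^{2,s}$, with
$1\le s<\infty$, there are three regimes (Theorem \ref{thm:main}).
\begin{center}
\begin{tabular}{ll}
\hline
$r=\ell<n$ and $s\ge\ell$ & every small $\epsilon$ works; \\
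$r=\ell=n$ and $s\ge\ell$ & a set of radii of density one at $0$ works, \\
 & but any relatively closed null subset of $(0,1]$ can fail; \\
$r<\ell$ or $s<\ell$ & every $\epsilon\in(0,1]$ can fail. \\
\hline
\end{tabular}
\end{center}
So the hypothesis $\C^{1,1}=W^{2,\infty}$ can be lowered to
$W^{2,\ell}$ when the consumers outnumber the goods and their marginal
utilities span, although the convex image used in \cite{Ud2} is then
lost. No gain is possible in terms of the modulus of continuity of the
gradients, however many consumers there are (Theorem \ref{thm:nowhere}).

The existence proof parametrizes the frontier by welfare weights, in
the manner of Negishi \cite{Negi}. It shows that most weights place
every consumer at a point where her utility is touched by nearly flat
paraboloids. The estimate for the set of such points, and the
replacement of a gradient by a Lipschitz field agreeing with it there,
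are standard devices of real analysis \cite{AcFu,CaCa,CaZy}. The
counterexamples rest on the familiar fact that indivisible goods can
prevent markets from clearing \cite{Henr}. Here all goods are
divisible, but a small oscillation of the utilities forces demands to
lie near a shifted lattice. To my knowledge, neither the three regimes
nor these counterexamples have appeared before.

Section \ref{sec:prel} collects the tools from real analysis. Section
\ref{sec:exist} describes the model and proves existence. Section
\ref{sec:counter} constructs the counterexamples and combines the two
sides.


\section{Mathematical preliminaries} \label{sec:prel}

Unless otherwise stated, $\X=\R^\ell$ with $\ell\ge3$. Inner products
and Euclidean norms, on $\X$ and on $\X^n$, are written
$\ip{\cdot}{\cdot}$ and $|\cdot|$. The closed ball with center $x$ and
radius $\rho$ is $\ball{x}{\rho}$, and $\B_\rho=\ball{0}{\rho}$.
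Hessians carry the operator norm, and $\meas$ is Lebesgue measure. A
\emph{non-Lipschitz modulus} is a continuous, concave, nondecreasing
function $\omega$ on $[0,\infty)$, with $\omega(0)=0$ and
$\omega(t)/t\to\infty$ as $t\downarrow0$. Examples are $t^\alpha$ with
$0<\alpha<1$, and $t\log(e/t)$, extended by $1$ for $t\ge1$. A function
is $\C^{1,\omega}$ if a multiple of $\omega$ is a modulus of continuity
for its gradient.

Besides the Sobolev and Poincar\'e inequalities, the following
classical facts are used (see \cite{Fede,Mang}).
\begin{itemize}
\item Kirszbraun's theorem: a Lipschitz map from a subset of $\X$ to
$\X$ extends to $\X$ with the same constant.
\item The maximal inequality: if $\nu$ is a finite positive measure and
$\mathcal M\nu(x)=\sup_{t>0}t^{-\ell}\nu(\ball{x}{t})$, then
$\meas\{\mathcal M\nu>\lambda\}\le C\nu(\X)/\lambda$.
\item Gordan's alternative: if finitely many linear functionals are
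nowhere simultaneously positive, then a nontrivial nonnegative
combination of them vanishes. The Fritz John conditions for
inequality constraints follow from it.
\end{itemize}

\begin{definition}
Let $u$ be $\C^1$ near $0$. For $\kappa>0$ and small $\rho>0$, let
$G(u;\rho,\kappa)$ be the closed set of those $x\in\B_\rho$ for which
$$
 |u(z)-u(x)-\ip{\nabla u(x)}{z-x}|\le\frac{\kappa}{\rho}\,|z-x|^2,
 \qquad\forall z\in\B_{2\rho}.
$$
The function $u$ is \emph{almost flat} at $0$ if, for each $\kappa>0$,
one has $\meas(\B_\rho\setminus G(u;\rho,\kappa))=o(\rho^\ell)$ as
$\rho\downarrow0$.
\end{definition}

The almost flat functions form a vector space. The next proposition is
a scaled form of well-known pointwise estimates
(cf.\ \cite{CaCa,CaZy}).

\begin{proposition} \label{pro:flat}
A function $u$, of class $\C^1$ near $0$, is almost flat at $0$ in each
of the following cases:

\noindent $(i)$ $u\in W^{2,s}$ near $0$ for some $s\in(\ell/2,\infty)$,
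and $\int_{\B_\rho}|\D^2u|^s=o(\rho^{\ell-s})$. This holds, with
$s=\ell$, whenever $u\in W^{2,\ell}$ near $0$.

\noindent $(ii)$ Near $0$, $u$ is a difference of two convex $\C^1$
functions.
\end{proposition}

\begin{proof}
$(i)$ Let $\nu$ be the measure with density $|\D^2u|^s$ on
$\B_{4\rho}$, and let $x\in\B_\rho$ satisfy
$\mathcal M\nu(x)\le\lambda^s$. By the Poincar\'e inequality and the
embedding $W^{2,s}\subset\C^0$, for each $t\le3\rho$ there is an affine
function $P_t$ with $|u-P_t|\le C\lambda t^2$ on $\ball{x}{t}$.
Comparing $P_t$ and $P_{t/2}$ on $\ball{x}{t/2}$ gives
$|\nabla P_t-\nabla P_{t/2}|\le C\lambda t$. As $u$ is differentiable
at $x$, one has $\nabla P_t\to\nabla u(x)$ when $t\to0$. Summing over
dyadic scales yields $|\nabla P_t-\nabla u(x)|\le C\lambda t$. With
$t=|z-x|$, it follows that
\begin{equation} \label{eq:taylor}
 |u(z)-u(x)-\ip{\nabla u(x)}{z-x}|\le C_1\lambda|z-x|^2,
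 \qquad\forall z\in\B_{2\rho}.
\end{equation}
Take $\lambda=\kappa/(C_1\rho)$. The maximal inequality bounds
$\meas(\B_\rho\setminus G(u;\rho,\kappa))$ by
$C(\rho/\kappa)^s\nu(\X)=o(\rho^\ell)$.

$(ii)$ One may assume that $u$ is convex. Let $\nu$ be the restriction
of the positive measure $\Delta u$ to $\B_{8\rho}$. Testing against a
cutoff function gives
$$
 \nu(\X)\le C\rho^{\ell-1}\sup_{\B_{9\rho}}|\nabla u-\nabla u(0)|
 =o(\rho^{\ell-1}).
$$
Let $x\in\B_\rho$ satisfy $\mathcal M\nu(x)\le\lambda$, and put
$w(z)=u(z)-u(x)-\ip{\nabla u(x)}{z-x}\ge0$. For $t\le6\rho$, the mean
of $w$ over the sphere of center $x$ and radius $t$ equals
$C\int_0^t\tau^{1-\ell}\nu(\ball{x}{\tau})\,d\tau\le C\lambda t^2$. If
$|z-x|=t\le3\rho$, convexity bounds $w(z)$ by the mean of $w$ over
$\ball{z}{t}$, hence by $2^\ell$ times its mean over $\ball{x}{2t}$.
So \eqref{eq:taylor} holds again, and the proof ends as before, with
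$s=1$.
\end{proof}


\section{A localization property beyond $\C^{1,1}$} \label{sec:exist}

\subsection{The economic model}

The model is that of \cite[Section 4]{Ud2}, with net demand constraint
$\Theta=\{0\}$. The consumers are indexed by $I=\{1,\dots,n\}$, where
$n\ge2$. Bundles are measured as net trades from an interior reference
allocation, which thereby becomes the origin. The feasible allocations
form the subspace
$$
 \A=\Big\{x=(x_1,\dots,x_n)\in\X^n:\ \sum_{i\in I}x_i=0\Big\}.
$$
Each utility $u_i$ is $\C^1$ near $0$, and one may assume $u_i(0)=0$.
Put $a_i=\nabla u_i(0)$. The \emph{rank} $r$ of the economy is the
dimension of the span of $a_1,\dots,a_n$.

Let $\Pi$ be the orthogonal projection of $\X^n$ onto $\A$. Define
$T=(T_1,\dots,T_n):\R^n\to\A$ by $T\mu=\Pi(\mu_ia_i)_{i\in I}$, that is,
$$
 T_i\mu=\mu_ia_i-\bar q(\mu),\qquad
 \bar q(\mu)=\frac1n\sum_{j\in I}\mu_ja_j.
$$
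As in \cite{Ud2}, the economy is \emph{regular} (at the origin) if the
mapping
$$
 F(x)=\Big(u_1(x_1),\dots,u_n(x_n),\sum_{i\in I}x_i\Big)
$$
has a surjective derivative at $0$. This means that
$x\mapsto(\ip{a_i}{x_i})_{i\in I}$ maps $\A$ onto $\R^n$, or that its
adjoint $T$ is injective. Equivalently, all $a_i$ are nonzero and
$r\ge2$.

A \emph{localization} assigns to each consumer a ball $\Omega_i$ as her
consumption set. An allocation $x\in\A$, with $x_i\in\Omega_i$, is an
\emph{equilibrium} of it if there is a price $p\ne0$ such that each
$x_i$ maximizes $u_i$ over the budget set
$$
 \Bud_i=\{z\in\Omega_i:\ \ip{p}{z}\le\ip{p}{x_i}\}.
$$
Transfers of wealth are thus allowed. Consumer $i$ has a \emph{cheaper
point} if $\ip{p}{z}<\ip{p}{x_i}$ for some $z\in\Omega_i$.

\begin{definition} \label{def:supp}
An allocation $x\in\A$ with $|x|=\epsilon$ is a \emph{supported optimum
of radius} $\epsilon$ if:

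\noindent $({\bf E}_1)$ it is Pareto optimal in $\A\cap\B_\epsilon$;

\noindent $({\bf E}_2)$ it is individually rational, that is,
$u_i(x_i)\ge u_i(0)$ for all $i\in I$;

\noindent $({\bf E}_3)$ it is an equilibrium of the localization
$\Omega_i=\B_{|x_i|}$, $i\in I$.

\noindent The set of radii at which a supported optimum exists is
denoted by $\Rad$.
\end{definition}

\begin{remark}
(i) Conditions $({\bf E}_1)$ and $({\bf E}_3)$ are the conclusions of
\cite[Theorem 4.1]{Ud2}. Condition $({\bf E}_2)$ is not stated there,
but the allocation constructed in the proof satisfies it. The
nonsatiation assumption $({\bf A}_6)$ of \cite{Ud2} cannot hold as
printed (take a singleton for its set $S$). Nothing below relies on it.

(ii) Without $({\bf E}_2)$ the question would be trivial. For small
$\epsilon$, any maximizer of $u_1(x_1)$ over $\A\cap\B_\epsilon$ in a
regular economy has $|x|=\epsilon$ and $x_j=-x_1/(n-1)$ for $j\ge2$.
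One that also maximizes $\sum_{j\ge2}u_j(x_j)$ among these is Pareto
optimal. It satisfies $({\bf E}_3)$ with $p=x_1$, for the degenerate
reason that $\Bud_j=\{x_j\}$ for $j\ge2$.
\end{remark}

\subsection{Existence of supported optima}

Part $(i)$ of the next theorem is the Euclidean case of Uderzo's
result. It is included because the same proof gives it, with no
additional assumptions.

\begin{theorem} \label{thm:exist}
Consider a regular economy.

\noindent $(i)$ If all $u_i$ are $\C^{1,1}$ near $0$, then $\Rad$
contains an interval $(0,\epsilon_0]$.

\noindent $(ii)$ The same holds if all $u_i$ are almost flat at $0$ and
$r=\ell<n$.

\noindent $(iii)$ If all $u_i$ are almost flat at $0$ and $r=\ell=n$,
then $(0,\rho]\setminus\Rad$ has outer measure $o(\rho)$ as
$\rho\downarrow0$.

\noindent The supported optima obtained make every consumer strictly
better off and leave her a cheaper point.
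\end{theorem}

\begin{proof}
\emph{Step 1: choice of weights.} A minimizer $\mu$ of $|T\mu|^2$ over
the unit simplex satisfies $\ip{a_i}{T_i\mu}\ge|T\mu|^2>0$ for all $i$.
Hence the conditions
\begin{equation} \label{eq:weights}
 \mu_i>0,\qquad\ip{a_i}{T_i\mu}>0,\qquad\bar q(\mu)\notin\R a_i,
 \qquad\forall i\in I,
\end{equation}
define a nonempty open cone: since $r\ge2$, the last one removes only
finitely many proper subspaces. On this cone, $T_i\mu$ and
$\bar q(\mu)$ are linearly independent. Choose $\bar\mu$ in it with
$|T\bar\mu|=1$.

In case $(ii)$, each $T_i:\R^n\to\X$ is onto, because it sends the
coordinate vectors to nonzero multiples of $a_1,\dots,a_n$. Its kernel
is nontrivial, because $n>\ell$. As $T$ is injective, by avoiding $n$
more proper subspaces one can arrange that
\begin{equation} \label{eq:transv}
 \xi\mapsto\ip{T\bar\mu}{T\xi}\ \hbox{ does not vanish identically on }
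 \ker T_i,\qquad\forall i\in I.
\end{equation}

Let $K_0$ be a closed ball centered at $\bar\mu$ on which
\eqref{eq:weights} holds and $3/4\le|T\mu|\le5/4$. Put
$K=\{t\mu:\ \mu\in K_0,\ 1/4\le t\le2\}$ and $M=\max_K|\mu|$. From now
on $\rho$ is small, and no constant depends on it.

\emph{Step 2: a Lipschitz substitute for the frontier.} Put
$v_i(y)=u_i(\rho y)/\rho$. By a diagonal choice there is
$\kappa=\kappa(\rho)\to0$ such that $|\nabla v_i-a_i|\le\kappa$ on
$\B_2$, and the sets $G_i=\rho^{-1}G(u_i;\rho,\kappa)$ satisfy
$\meas(\B_1\setminus G_i)\to0$. In case $(i)$ one can take $G_i=\B_1$.
By definition,
\begin{equation} \label{eq:touch}
 |v_i(z)-v_i(y)-\ip{\nabla v_i(y)}{z-y}|\le\kappa|z-y|^2,
 \qquad\forall y\in G_i,\ z\in\B_2.
\end{equation}
Let $y,y'\in G_i$ be at distance $d$, and let $e$ be a unit vector. At
the two points $(y+y'\pm de)/2$, the affine tangents of $v_i$ at $y$
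and at $y'$ differ by at most $\kappa d^2$, by \eqref{eq:touch}.
Subtracting shows that $\nabla v_i$ is $2\kappa$-Lipschitz on $G_i$.
Kirszbraun's theorem, followed by the projection onto
$\ball{a_i}{\kappa}$, gives a $2\kappa$-Lipschitz map
$V_i:\X\to\ball{a_i}{\kappa}$ equal to $\nabla v_i$ on $G_i$.

Assume $2\kappa M\le1/2$. For $|\mu|\le M$, the map
$y\mapsto\Pi(\mu_iV_i(y_i))_{i\in I}$ is a contraction of $\A$. Its
fixed point $y=y(\mu)$ satisfies
\begin{equation} \label{eq:fix}
 \mu_iV_i(y_i)=q+y_i,\qquad\hbox{where }\
 q=\frac1n\sum_{j\in I}\mu_jV_j(y_j).
\end{equation}
The error $E(\mu)=y(\mu)-T\mu=\Pi(\mu_i(V_i(y_i)-a_i))_{i\in I}$ obeys
$|E(\mu)|\le\kappa M$ and
$$
 |E(\mu)-E(\mu')|\le\kappa|\mu-\mu'|
 +2\kappa M\big(|T(\mu-\mu')|+|E(\mu)-E(\mu')|\big).
$$
Thus $E$ and its Lipschitz constant are both $O(\kappa)$. Put
$N(\mu)=|y(\mu)|$. For each $\mu\in K_0$, the function
$t\mapsto N(t\mu)$ takes on $[1/4,2]$ all values in $[1/2,1]$.

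\emph{Step 3: good weights give supported optima.} Call $\mu\in K$
\emph{good} if $N(\mu)\le1$ and $y_i(\mu)\in G_i$ for all $i$. For such
a $\mu$, \eqref{eq:touch} and \eqref{eq:fix} give, for all $z\in\B_1$,
\begin{align*}
 \mu_i\big(v_i(z)-v_i(y_i)\big)
 &\le\ip{q+y_i}{z-y_i}+\tfrac12|z-y_i|^2\\
 &=\ip{q}{z-y_i}+\tfrac12\big(|z|^2-|y_i|^2\big).
\end{align*}
Summing over $i$ shows that $y$ maximizes $\sum_i\mu_iv_i$ over
$\A\cap\B_{N(\mu)}$, so it is Pareto optimal there. The same inequality
shows that $y_i$ maximizes $v_i$ subject to $|z|\le|y_i|$ and
$\ip{q}{z}\le\ip{q}{y_i}$. Uniformly on the compact set $K$,
$$
 y_i=T_i\mu+O(\kappa),\qquad q=\bar q(\mu)+O(\kappa),\qquad
 v_i(y_i)=\ip{a_i}{T_i\mu}+O(\kappa).
$$
By \eqref{eq:weights}, $v_i(y_i)>0$, and $y_i$ and $q$ are linearly
independent. In particular $q\ne0$, and $-|y_i|q/|q|$ is a cheaper
point. So $\rho y(\mu)$ is a supported optimum of radius $\rho N(\mu)$,
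with the additional properties claimed.

\emph{Step 4: existence of good weights.} In case $(i)$, every
$\mu\in K$ with $N(\mu)=1$ is good. Hence $\rho\in\Rad$.

In case $(ii)$, by \eqref{eq:transv} there are linear maps
$S_i:\R^n\to\R^{n-\ell-1}$ such that
$L_i\xi=(\ip{T\bar\mu}{T\xi},T_i\xi,S_i\xi)$ is an isomorphism. Put
$\Phi_i(\mu)=(N(\mu),y_i(\mu),S_i\mu)$. From
$$
 N(\mu)-N(\mu')=\Big\langle
 \frac{y(\mu)+y(\mu')}{N(\mu)+N(\mu')},\,y(\mu)-y(\mu')\Big\rangle
$$
one sees that $\Phi_i-L_i$ has Lipschitz constant $O(\delta+\kappa)$ on
$\ball{\bar\mu}{\delta}\subseteq K_0$. Fix $\delta$ so that this
constant is at most $1/(2\|L_i^{-1}\|)$, for all $i$ and all small
$\rho$. Then $\Phi_i$ is bi-Lipschitz on that ball, uniformly in
$\rho$. By the contraction principle, its image contains a ball of
fixed radius centered at $\Phi_i(\bar\mu)$, a point whose first
coordinate is $1+O(\kappa)$.

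Let $\Gamma=\{\mu\in\ball{\bar\mu}{\delta}:\ N(\mu)=1\}$. Since
$\Phi_1(\Gamma)$ contains an $(n-1)$-dimensional disc of fixed radius,
the Hausdorff measure $\mathcal H^{n-1}(\Gamma)$ is bounded below by a
positive constant. On the other hand, $\Phi_i$ maps
$\{\mu\in\Gamma:\ y_i(\mu)\notin G_i\}$ into
$\{1\}\times(\B_1\setminus G_i)\times S_i(K_0)$. Therefore
$$
 \mathcal H^{n-1}\{\mu\in\Gamma:\ y_i(\mu)\notin G_i\}
 \le C\meas(\B_1\setminus G_i)\longrightarrow0.
$$
So $\Gamma$ contains a good weight, and $\rho\in\Rad$, for every small
$\rho$.

In case $(iii)$, each $T_i$ is invertible, so $\mu\mapsto y_i(\mu)$ is
uniformly bi-Lipschitz. Hence the set $K'$ of those $\mu\in K$ that
have $N(\mu)\le1$ and are not good satisfies $\meas K'\to0$. The good
weights form a compact set; let $Y$ be the complement in $[1/2,1]$ of
its image under $N$. For $\mu\in K_0$, the uniformly Lipschitz function
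$t\mapsto N(t\mu)$ covers $Y$, whence
$$
 \meas Y\le C\meas\{t\in[1/4,2]:\ t\mu\in K'\}.
$$
Integrating over $\mu\in K_0$ gives $\meas Y\le C\meas K'\to0$. As
$[\rho/2,\rho]\setminus\Rad\subseteq\rho Y$, summation over dyadic
intervals completes the proof.
\end{proof}

Parts $(ii)$ and $(iii)$ cannot be derived from convexity of the image,
as the following example shows.

\begin{example}
Fix $a_1,\dots,a_n$ as in a regular economy, a finite $s\ge1$, and
$\theta\in(0,1/s)$. Take a unit vector $e\perp a_1$, and put
$$
 u_1(z)=\ip{a_1}{z}+|\ip{e}{z}|^{2-\theta},\qquad
 u_i(z)=\ip{a_i}{z}\quad(i\ge2).
$$
These utilities are $\C^1$ and locally $W^{2,s}$. Since $u_1$ has no
critical point, each maximizer $x$ of $u_1(x_1)$ over the ball
$\B_\epsilon$ of $\X^n$ has $|x_1|=\epsilon$ and $x_i=0$ for $i\ge2$.
Moreover $\ip{e}{x_1}\ne0$. Otherwise, moving a distance $t$ along the
sphere toward $e$ would gain about $t^{2-\theta}$ and lose $O(t^2)$.
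Reflection in $e^\perp$ gives a second maximizer $x'$. If the midpoint
of $F(x)$ and $F(x')$ were $F(z)$ with $z\in\B_\epsilon$, then $z$
would be a maximizer with $z_1=(x_1+x_1')/2$, which has norm less than
$\epsilon$. Thus $F(\B_\epsilon)$ is not convex for any $\epsilon>0$.
\end{example}


\section{Economies without supported optima} \label{sec:counter}

\subsection{Oscillating utilities}

In this subsection $\X$ may be any real Hilbert space of dimension at
least $3$. A \emph{plane} is a two-dimensional linear subspace. The
first lemma describes the moves available to a consumer.

\begin{lemma} \label{lem:circle}
Let $x\in\ball{w}{\eta}$, $|p|=1$ and
$\Bud=\{z\in\ball{w}{\eta}:\ \ip{p}{z}\le\ip{p}{x}\}$. Let $P$ be a
plane containing $p$ and $x-w$, and suppose that the ball contains a
cheaper point. Then there is $R>0$ such that, for every unit vector
$v\perp P$, the set $\Bud$ contains a circle of radius $R$ through $x$,
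tangent to $v$. If $|x-w|=\eta$ and $\ip{p}{x-w}\ge-(1-c)\eta$, with
$0<c<1$, then one can take $R\ge c\eta$.
\end{lemma}

\begin{proof}
Let $w=0$. If $|x|<\eta$, use a circle of radius $(\eta-|x|)/2$ in
$x+p^\perp$. If $|x|=\eta$ and $\ip{p}{x}\ge0$, use the great circle
$x\cos t+\eta v\sin t$. If $|x|=\eta$ and $\ip{p}{x}<0$, write
$x=\ip{p}{x}p+x'$. Then $R=|x'|$ is positive, because there is a
cheaper point, and one can use $\ip{p}{x}p+x'\cos t+Rv\sin t$. Under
the last hypothesis, $R^2\ge(2c-c^2)\eta^2\ge c^2\eta^2$.
\end{proof}

Put $m=2n+1$. Fix unit vectors $e_1,\dots,e_m$, any three of which are
linearly independent, and extend the sequence with period $m$. There is
$b\in(0,1]$ such that each unit vector in the span of three of these
vectors has inner product at least $b$, in absolute value, with one of
the three. Such a span contains a unit vector orthogonal to any given
plane. So at most two of $e_1,\dots,e_m$ lie at distance less than $b$
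from a given plane. Consequently, for any planes $P_1,\dots,P_n$, among
any $m$ consecutive indices there is a $k$ with
\begin{equation} \label{eq:direction}
 \dist(e_k,P_i)\ge b,\qquad\forall i\in I.
\end{equation}
Put
$$
 g=1-\cos\frac{\pi}{n}\in(0,1],\qquad\Lambda=\frac{80\pi^2}{b^2g}.
$$

Fix a non-Lipschitz modulus $\omega$. For $k\ge1$, let
$\chi_k:\X\to[0,1]$ be smooth, with bounded first and second
derivatives. Given $\delta_k>0$, define
$$
 A_k=\Lambda^k\delta_k^2,\qquad h_k=\frac{4\pi\delta_k}{b},\qquad
 \varphi_k(z)=A_k\chi_k(z)
 \cos\Big(\frac{\ip{e_k}{z}}{\delta_k}-\frac{\pi}{n}\Big).
$$
The $\delta_k$ are chosen successively, so small that
\begin{gather}
 |\nabla\varphi_k|\le2\Lambda^k\delta_k\le2^{-k},\qquad
 |\D^2\varphi_k|\le2\Lambda^k,\qquad
 h_k\le\tfrac b2\Lambda^{1-k}, \label{eq:small1}\\
 A_k\le\frac{g}{16}A_{k-1}\ \ (k\ge2),\qquad
 2\Lambda^kt\le2^{-k}\omega(t)\ \hbox{ for }0\le t\le2\delta_k.
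 \label{eq:small2}
\end{gather}
Once $\chi_k$ and $\delta_{k-1}$ are fixed, every sufficiently small
$\delta_k$ will do. The sum $\varphi=\sum_{k\ge1}\varphi_k$ is $\C^1$,
with $|\nabla\varphi|\le1$. It is $\C^{1,\omega}$, because
$$
 |\nabla\varphi_k(z)-\nabla\varphi_k(z')|
 \le2\Lambda^k\min\{|z-z'|,2\delta_k\}\le2^{-k}\omega(|z-z'|).
$$

The next lemma contains the obstruction. An optimizing consumer has to
sit near a crest of the cosine, and the phase $\pi/n$ prevents $n$ such
points from adding up to zero.

\begin{lemma} \label{lem:lock}
Let $a_1,\dots,a_n\in\X$, $a^*=1+\max_i|a_i|$ and
$u_i=\ip{a_i}{\cdot}+\varphi$. Let $x\in\A$ and $R>0$. For each $i$,
let $\Bud_i$ be a set and $P_i$ a plane such that, for every unit
vector $v\perp P_i$, the set $\Bud_i$ contains a circle of radius at
least $R$ through $x_i$, tangent to $v$. Suppose that, for $m$
consecutive positive integers $k$,
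$$
 R\ge a^*\Lambda^{1-k}\qquad\hbox{and}\qquad
 \chi_k=1\ \hbox{ on }\ \bigcup_{i\in I}\ball{x_i}{h_k}.
$$
Then some $x_i$ does not maximize $u_i$ over $\Bud_i$.
\end{lemma}

\begin{proof}
Among these integers choose $k$ satisfying \eqref{eq:direction}. The
phases $\theta_i=\ip{e_k}{x_i}/\delta_k-\pi/n$ add up to $-\pi$, so
they cannot all lie at distance less than $\pi/n$ from $2\pi\mathbb Z$.
Fix $i$ with $\cos\theta_i\le1-g$.

Let $v$ be the normalized projection of $e_k$ onto $P_i^\perp$, so that
$\ip{e_k}{v}\ge b$. Let $z(\tau)$ parametrize the corresponding circle
by arc length, with $z(0)=x_i$ and $z'(0)=v$. For $|\tau|\le h_k$ one
has $\chi_k(z(\tau))=1$ and
$\ip{e_k}{z'(\tau)}\ge b-h_k/R\ge b/2$. Thus the phase varies by at
least $2\pi$ on each of the intervals $[-h_k,0]$ and $[0,h_k]$.

Put $f=\ip{a_i}{\cdot}+\sum_{j<k}\varphi_j$. By \eqref{eq:small1},
$$
 |(f\circ z)''|\le2\sum_{j<k}\Lambda^j+\frac{a^*}{R}\le5\Lambda^{k-1}.
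$$
In an interval on which $\tau\,(f\circ z)'(0)\ge0$, choose $\tau$ at
which the cosine equals $1$. In passing from $x_i$ to $z(\tau)$, the
term $\varphi_k$ gains at least $gA_k$. The term $f$ loses at most
$\frac52\Lambda^{k-1}h_k^2=gA_k/2$. By \eqref{eq:small2}, the remaining
terms lose at most $2\sum_{j>k}A_j\le2gA_k/15$. Hence
$u_i(z(\tau))>u_i(x_i)$.
\end{proof}

\begin{theorem} \label{thm:nowhere}
Let $\X$ be a Hilbert space of dimension at least $3$, let $n\ge2$, and
let $\omega$ be a non-Lipschitz modulus. There is
$\varphi\in\C^{1,\omega}(\X)$, with $|\nabla\varphi|\le1$, having the
following property. For any $a_1,\dots,a_n\in\X$, no localization of
the economy with utilities $u_i=\ip{a_i}{\cdot}+\varphi$, whatever its
centers and radii, has an equilibrium at which every consumer has a
cheaper point.
\end{theorem}

\begin{proof}
Take $\chi_k\equiv1$ for all $k$. At such an equilibrium, Lemma
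\ref{lem:circle} provides planes $P_i$ and a radius $R>0$. Since
$R\ge a^*\Lambda^{1-k}$ for all large $k$, Lemma \ref{lem:lock} gives a
contradiction.
\end{proof}

Every allocation of this economy is regular if $|a_i|>1$ for all $i$
and no line through the origin meets both $\ball{a_1}{1}$ and
$\ball{a_2}{1}$. In infinite dimension, even the existence of Pareto
optima can be lost.

\begin{example}
Let $\X=\R^2\oplus\ell_2$, and let $a_i\in\R^2$ be nonzero and not all
collinear. Let $Q$ be the diagonal operator on $\ell_2$ with entries
$j/(j+1)$, $j\ge1$, and put
$$
 \psi(t)=\int_0^t\omega,\qquad u_i(\xi,w)=\ip{a_i}{\xi}+\psi(|Qw|).
$$
This economy is regular. Its utilities are $\C^{1,\omega}$, since by
concavity $w\mapsto\omega(|w|)w/|w|$ has modulus $3\omega$. Suppose
that $(\xi_i,w_i)_{i\in I}$ is Pareto optimal in $\A\cap\B_\epsilon$.
Applying the right shift to all the $w_i$ preserves feasibility and
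norms, and strictly increases $|Qw_i|$ unless $w_i=0$. Hence all $w_i$
vanish. Choose nonzero reals $c_i$ with $\sum c_i=0$ and
$\sum c_i^2=1$, and let $f_1$ be the first basis vector of $\ell_2$.
The allocation $(\sqrt{1-t^2/\epsilon^2}\,\xi_i,\,tc_if_1)_{i\in I}$
lies in $\A\cap\B_\epsilon$, and changes $u_i$ by
$\psi(t|c_i|/2)+O(t^2)$. This is positive for small $t>0$, because
$\psi(t)/t^2\to\infty$. So no ball $\B_\epsilon$ contains a Pareto
optimum of the localized problem.
\end{example}

\subsection{Counterexamples in Sobolev classes}

Return to $\X=\R^\ell$. To gain integrability of the Hessians, the
oscillations will be confined to the places that a supported optimum
can reach. These are located under the following assumption on the
marginal utilities.

\begin{itemize}
\item[$({\bf H})$] One has $\ip{a_i}{a_j}>0$ for all $i,j\in I$, and no
$a_i$ is a linear combination of $a_1,\dots,a_n$ with all coefficients
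strictly positive.
\end{itemize}

\noindent This assumption implies regularity. It can be met with any
rank $2\le r\le\min\{n,\ell\}$: take $r$ linearly independent vectors
with positive coordinates, and repeat one of them.

\begin{lemma} \label{lem:locate}
Assume $({\bf H})$. There are $c\in(0,1)$, $\gamma_0>0$ and $C_0>0$,
depending only on $a_1,\dots,a_n$, with the following property. Let the
utilities be $\C^1$, with $|\nabla u_i-a_i|\le\gamma\le\gamma_0$ on
$\B_\epsilon$. Let $x$ be a supported optimum of radius $\epsilon$,
with price $p$, $|p|=1$. Then:

\noindent $(a)$ $|x-T\mu|\le C_0\gamma\epsilon$ for some
$\mu\in\R^n_+$ with $|T\mu|=\epsilon$;

\noindent $(b)$ $|x_i|\ge c\epsilon$ and $\ip{p}{x_i}\ge-(1-c)|x_i|$
for all $i\in I$.
\end{lemma}

\begin{proof}
By rescaling, let $\epsilon=1$. By $({\bf E}_1)$, no $w\in\A$ satisfies
both $\ip{x}{w}<0$ and $\ip{\nabla u_i(x_i)}{w_i}>0$ for all $i$.
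Gordan's alternative gives $\mu\in\R^n_+$ and $\lambda\ge0$, not both
zero, with
$$
 \Pi(\mu_i\nabla u_i(x_i))_{i\in I}=\lambda x.
$$
As $x\ne0$, also $\mu\ne0$. Let $\sigma=\min_{|\xi|=1}|T\xi|>0$, and
require $\gamma_0\le\sigma/4$. Then $\lambda\ge(\sigma-\gamma)|\mu|>0$.
Normalizing $\lambda=1$ gives
$|x-T\mu|\le\gamma|\mu|\le4\gamma/(3\sigma)\le1/3$. Replacing $\mu$ by
$\mu/|T\mu|$ proves $(a)$, with $C_0=8/(3\sigma)$.

If $(b)$ fails for every choice of $c$ and $\gamma_0$, take a sequence
of counterexamples along which both tend to $0$. In each of them, the
Fritz John conditions for consumer $j$ read
$\nu_j\nabla u_j(x_j)=\alpha_jp+\beta_jx_j$, with nonnegative
multipliers of sum $1$. Pass to a convergent subsequence and keep the
same letters for the limits. After relabeling the consumers, one gets
$x=T\mu$, with $\mu\in\R^n_+\setminus\{0\}$, and
$$
 x_1=-|x_1|p,\qquad\ip{a_j}{x_j}\ge0,\qquad
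 \nu_ja_j=\alpha_jp+\beta_jx_j,\qquad\forall j\in I.
$$
The inequalities come from $({\bf E}_2)$. They give
$\mu_j|a_j|^2\ge\ip{a_j}{\bar q(\mu)}>0$, so all $\mu_j$ are positive.
By $({\bf H})$, no $x_j=\mu_ja_j-\bar q(\mu)$ vanishes. In particular,
$\ip{a_1}{p}\le0$.

If $\nu_j=0$, then $x_j$ is a positive multiple of $-p$, hence of
$x_1$, and so $\ip{a_1}{x_j}\ge0$. If $\nu_j>0$, then
$0<\nu_j\ip{a_1}{a_j}\le\beta_j\ip{a_1}{x_j}$, and so
$\ip{a_1}{x_j}>0$. Since $\sum_jx_j=0$, the second case never occurs.
But then all $x_j$ are positive multiples of $x_1$, which contradicts
$\sum_jx_j=0$.
\end{proof}

\begin{theorem} \label{thm:bad}
Let $a_1,\dots,a_n$ satisfy $({\bf H})$, let $\omega$ be a
non-Lipschitz modulus, and let $\Sigma$ be a relatively closed subset
of $(0,1]$. There is
$\varphi\in\C^{1,\omega}(\X)\cap\C^\infty(\X\setminus\{0\})$, with
$\varphi(0)=0$, $\nabla\varphi(0)=0$ and $|\nabla\varphi|\le1$, such
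that:

\noindent $(i)$ the economy with utilities
$u_i=\ip{a_i}{\cdot}+\varphi$ has $\Rad\cap\Sigma=\varnothing$;

\noindent $(ii)$ $|\D^2\varphi(z)|\le C/|z|$ for $z\ne0$, and
$\varphi\in W^{2,s}(\X)$ for every $s\in[1,\ell)$;

\noindent $(iii)$ if $r<\ell$, or if $n=\ell$ and $\meas\Sigma=0$, then
$\varphi\in W^{2,s}(\X)$ for every $s\in[1,\infty)$.
\end{theorem}

\begin{proof}
Let $c,\gamma_0,C_0$ be as in Lemma \ref{lem:locate}. Put
$\beta=a^*/c^2\ge1$ and $J_k=[\beta\Lambda^{1-k},\beta\Lambda^{m+1-k}]$.
Each $\epsilon\in(0,1]$ belongs to $J_k$ for $m$ consecutive positive
integers $k$. The compact set
$$
 Z_k=\big\{T_i\mu:\ i\in I,\ |T\mu|\in\Sigma\cap J_k,\
 |T_i\mu|\ge\tfrac c2|T\mu|\big\}
$$
lies in the open shell
$$
 U_k=\big\{z:\ \tfrac c4\beta\Lambda^{1-k}<|z|
 <2\beta\Lambda^{m+1-k}\big\}.
$$
Choose $d_k>0$ and a smooth $\chi_k:\X\to[0,1]$, compactly supported in
$U_k$, equal to $1$ at all points within distance $d_k$ of $Z_k$.

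Under either hypothesis in $(iii)$, $Z_k$ is a null set. If $r<\ell$,
it lies in a proper subspace. If $n=\ell$ and $\meas\Sigma=0$, then
$\{\mu:\ |T\mu|\in\Sigma\}$ is null, by polar coordinates, and so are
its images under the linear maps $T_i:\R^\ell\to\R^\ell$. In these
cases, require also that $\meas(\supp\chi_k)\le\exp(-k^2)$.

There is an integer $k_0\ge0$ such that
$U_j\cap\B_\epsilon=\varnothing$ whenever $\epsilon\in J_k$ and
$j<k-k_0$. Put
$$
 \gamma_k=\min\Big\{\gamma_0,\frac{c}{2C_0},\frac{d_k}{2C_0}\Big\}.
$$
Now choose the $\delta_j$ satisfying \eqref{eq:small1},
\eqref{eq:small2} and
$$
 h_j\le\frac{d_j}{2},\qquad
 2\Lambda^j\delta_j\le2^{-j}\min_{1\le k\le j+k_0}\gamma_k.
$$
The resulting $\varphi$ satisfies $|\nabla\varphi|\le\gamma_k$ on
$\B_\epsilon$ whenever $\epsilon\in J_k$. Every $\varphi_k$ vanishes
near $0$, and the shells are locally finite in $\X\setminus\{0\}$. This
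gives the smoothness of $\varphi$ and the stated values at $0$.

To prove $(i)$, suppose that $x$ is a supported optimum of radius
$\epsilon\in\Sigma$. Take any $k\ge1$ with $\epsilon\in J_k$. Lemma
\ref{lem:locate} gives $\mu$ with $|T\mu|=\epsilon$ and
$$
 |x-T\mu|\le\min\{c\epsilon/2,\,d_k/2\},\qquad|x_i|\ge c\epsilon.
$$
Therefore $T_i\mu\in Z_k$, and $\chi_k=1$ on $\ball{x_i}{h_k}$, for all
$i$. By Lemma \ref{lem:locate}$(b)$ and Lemma \ref{lem:circle}, the
budget sets contain the circles required in Lemma \ref{lem:lock}, with
$R=c^2\epsilon\ge a^*\Lambda^{1-k}$. That lemma contradicts
$({\bf E}_3)$.

If $z\in U_k$, then $\Lambda^k<2\beta\Lambda^{m+1}/|z|$. Summing the
bounds $|\D^2\varphi_k|\le2\Lambda^k$ over these $k$ gives
$|\D^2\varphi(z)|\le C/|z|$. Finally,
$$
 \|\D^2\varphi_k\|_{L^s}\le2\Lambda^k\meas(\supp\chi_k)^{1/s}.
$$
The right-hand side is always $O(\Lambda^{k(1-\ell/s)})$, which is
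summable for $s<\ell$. In the cases of $(iii)$ it is at most
$2\Lambda^k\exp(-k^2/s)$, which is summable for every finite $s$.
\end{proof}

\subsection{The threshold}

The two sides now match.

\begin{theorem} \label{thm:main}
Let $\ell\ge3$, $2\le r\le\min\{n,\ell\}$ and $1\le s<\infty$. Consider
the class of regular economies of rank $r$, with $n$ consumers and
Euclidean commodity space $\R^\ell$, whose utilities are in
$\C^1\cap W^{2,s}$ near the origin.

\noindent $(i)$ If $r=\ell<n$ and $s\ge\ell$, every economy in the
class has a supported optimum of every sufficiently small radius.

\noindent $(ii)$ If $r=\ell=n$ and $s\ge\ell$, then for every economy
in the class the set $(0,\rho]\setminus\Rad$ has outer measure
$o(\rho)$. However, for every relatively closed null set
$\Sigma\subset(0,1]$, for instance $\{1/k:\ k\ge1\}$, some economy in
the class has $\Rad\cap\Sigma=\varnothing$.

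\noindent $(iii)$ If $r<\ell$ or $s<\ell$, some economy in the class
has no supported optimum of any radius in $(0,1]$.

\noindent In the counterexamples of $(ii)$ and $(iii)$, the utilities
can be taken strictly increasing in every good, $\C^\infty$ off the
origin, and $\C^{1,\omega}$ for any prescribed non-Lipschitz modulus
$\omega$.
\end{theorem}

\begin{proof}
The existence statements follow from Proposition \ref{pro:flat}$(i)$
and Theorem \ref{thm:exist}. For the others, choose $a_1,\dots,a_n$ of
rank $r$ satisfying $({\bf H})$, with all coordinates greater than $1$.
Apply Theorem \ref{thm:bad}, with $\Sigma=(0,1]$ in case $(iii)$. The
utilities are strictly increasing because $|\nabla\varphi|\le1$.
\end{proof}

\begin{remark}
Let $r=\ell<n$, and let the utilities be $\C^1$ near the origin and
$\C^2$ off it. If $|\D^2u_i(z)|=o(1/|z|)$, then Proposition
\ref{pro:flat}$(i)$ applies with any $s\in(\ell/2,\ell)$, and every
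small radius belongs to $\Rad$. If only $|\D^2u_i(z)|=O(1/|z|)$, then
by Theorem \ref{thm:bad} possibly none does. The threshold is thus
sharp for pointwise bounds as well. Proposition \ref{pro:flat}$(ii)$
shows that, when $r=\ell<n$, Theorem \ref{thm:exist} also covers all
differences of convex $\C^1$ functions, with no condition on the
modulus of continuity of their gradients.
\end{remark}

Theorem \ref{thm:main} is a complete answer in terms of
$(n,\ell,r,s)$. For individually prescribed marginal utilities, its
counterexamples are proved only under $({\bf H})$, whereas the
existence results and Theorem \ref{thm:nowhere} do not need that
assumption. Economies with two goods, non-Euclidean norms and general
net demand cones, all of which \cite{Ud2} allows, are not treated here.


\end{document}
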